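\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[text={6.5in,9.0in},centering]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}

\begin{document}

\title{Long Transaction Windows with Arbitrary Conflicts Have\\
Randomized Competitive Ratio $(1-o(1))M$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study contention management for $M\times N$ execution windows, in which each of $M$ threads runs a sequence of $N$ unit-time transactions over an unrestricted number of shared objects. A global lock is $M$-competitive for makespan. We show that this ratio is asymptotically optimal for long windows. If $N\ge\exp(c\,\epsilon^{-3}\ln^5(M/\epsilon))$, where $c$ is a constant, then every randomized online manager needs expected time at least $(1-\epsilon)MN$ on some window that can be scheduled in $(1+\epsilon)N$ steps. The manager may use unlimited computation and know the read and write sets of all past and pending transactions. For fixed $M$ the optimal ratio tends to $M$ even if the manager also sees the next $o(N)$ transactions of every thread. For managers that see only the conflicts among pending transactions, we prove a lower bound of $\Omega(M/\log N)$ as soon as $N\ge M^3$. Finally, we give a manager that uses past and pending access sets to improve slightly on the lock. With this information the optimal ratio is $M(1-(\log N)^{-\Theta(1)})$ for large $N$ and $2\le M\le\exp((\ln N)^{1/10})$.
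\end{abstract}

\centerline{{\bf Keywords}: transactional memory, contention managers, execution window, lower bounds.}

\section{Introduction}

Transactional memory lets a programmer declare blocks of code atomic and leaves it to the system to run them concurrently. The simplest correct implementation protects all transactions with one global lock, which on $M$ processors can lose a factor of $M$. A contention manager tries to recover this factor by deciding which of the conflicting transactions should proceed.

Much of the theory of contention managers concerns the \emph{one-shot} problem, with one transaction per thread. For unit-time transactions with known conflicts this is graph coloring, and so it is hard to approximate \cite{SW09,SB10}. That obstacle is purely computational: a manager with enough computing time solves the problem optimally.

Sharma, Estrade, and Busch \cite{SEB10} introduced \emph{execution windows} in the hope of getting around the limitations of coloring. In an $M\times N$ window each of $M$ threads issues $N$ transactions in order. If every transaction conflicts with at most $C$ others, their Algorithm {\sf Offline-Greedy} finishes in $O(C+N\log(MN))$ steps with high probability. Despite its name, it consults only the conflicts among the currently pending transactions. In terms of the \emph{density} $r=C/N$, its competitive ratio is $O(r+\log(MN))$. This is small for sparse windows, but in dense windows $r$ can be of order $M$. The authors suggest decomposing such windows, randomizing during the execution, and resizing windows dynamically.

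We ask how far these or any other online techniques can reduce the ratio. It is easy to find windows in which every schedule is slow, but these say nothing about competitiveness. The question is whether a manager can find parallelism in a dense window when the parallelism is there. Long windows might seem to help, since they leave time to learn how the threads should be aligned. We show that in the worst case the opposite holds.

\paragraph{Contributions:}
All results concern unit-time transactions with fixed read and write sets. The adversary is oblivious, and the number of objects that a transaction may access is not restricted.
\begin{itemize}
\item Our main result (Theorem \ref{thm:main}) applies to randomized managers that know all past and pending transactions and the next $H\ge0$ transactions of each thread. If $N\ge(H+1)\exp(c\,\epsilon^{-3}\ln^5(M/\epsilon))$, then every such manager takes expected time at least $(1-\epsilon)MN$ on some window whose optimum is at most $(1+\epsilon)N$. The window can be run almost perfectly in parallel, and the manager runs it almost serially. For fixed $M$ and $H=o(N)$, the optimal ratio therefore tends to exactly $M$.

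\item For integer densities $r<M$ and $N\ge\exp(c'\ln^5(r+1))$, the ratio is $\Omega(r)$. If also $r\ge\log(MN)$, then {\sf Offline-Greedy} is optimal up to a constant factor (Corollary \ref{cor:density}).

\item For managers that see only the conflicts among pending transactions, as all the managers of \cite{SEB10} do, polynomial length is enough to force a nearly linear ratio. We prove a bound of $\Omega(M/\log N)$ for $N\ge M^3$ (Theorem \ref{thm:short}).

\item We give Algorithm {\sf Align}, which uses the access sets of past and pending transactions and has ratio $M(1-\Omega(\log^{-10}N))$ (Theorem \ref{thm:align}). Hence the window length in the main result must be exponential in a power of $1/\epsilon$.
\end{itemize}

\paragraph{Outline of Paper:}
Section \ref{sec:related} reviews earlier work and Section \ref{sec:model} fixes the model. Section \ref{sec:long} contains the main construction and its analysis. Section \ref{sec:short} treats windows of polynomial length, and Section \ref{sec:align} presents Algorithm {\sf Align}. Section \ref{sec:conclusions} lists the remaining questions.

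\section{Related Work}\label{sec:related}

Guerraoui, Herlihy, and Pochon \cite{GHP05} proved that their {\sf Greedy} manager is $O(s^2)$-competitive with $s$ shared objects. Attiya {\it et al.}~\cite{AEST06} improved this to $O(s)$ and gave a matching lower bound for deterministic work-conserving managers that do not know in advance what a transaction will access. Dragojevi\'c {\it et al.}~\cite{DGSS09} showed that exact knowledge of the released transactions gives a $2$-competitive scheduler when there is no order among the transactions. Our main result shows that this knowledge no longer suffices once transactions are ordered within threads.

Schneider and Wattenhofer \cite{SW09} and Sharma and Busch \cite{SB10} derived hardness results from graph coloring. These apply to polynomial-time managers and rest on complexity assumptions. The journal version \cite{SB12} of the window paper proves ratios close to $O(s)$. We know of no earlier lower bound on the competitive ratio for windows that applies to a computationally unlimited randomized manager that sees the current conflicts. For a different problem, maximum flow time of parallel jobs, Agrawal {\it et al.}~\cite{ADPZ26} recently obtained a randomized lower bound that is linear in the number of processors. They concatenate random instances until one defeats the algorithm. In a window the times of consecutive pieces add up, so we need the manager to fail on almost every piece.

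Our proofs use several known ideas. An offline player can gain a square-root advantage from random fluctuations at each of many scales. This is the mechanism behind randomized lower bounds for metrical task systems \cite{KRR94,BBM06,BCR23}. Those results bound a ratio of costs, whereas we need almost no online successes and almost no offline failures, for all pairs of threads at once. We separate the threads with a set system of the kind used by Nisan and Wigderson \cite{NW94}. Lemma \ref{lem:porous} is a discrete form of the principle that a set with holes at many scales is small; see Koskela and Rohde \cite{KR97}. Section \ref{sec:short} uses the standard device of planting a coloring in a random graph, combined with random shifts like those of \cite{SEB10}. Section \ref{sec:align} combines algorithms recursively by exponential weights, as has been done for task systems \cite{BBBT97}.

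\section{Execution Window Model}\label{sec:model}

We use the model of \cite{SEB10}, with transactions numbered from zero. An $M\times N$ window $W$ has threads $P_1,\dots,P_M$, and $P_i$ issues $T_{i0},\dots,T_{i,N-1}$ in this order. Each transaction has fixed sets of objects that it reads and writes. Two transactions \emph{conflict} if one writes an object that the other accesses. The \emph{congestion} is the maximum degree of the conflict graph. Any conflict graph can be realized with one object per edge.

The first uncommitted transaction of each thread is \emph{pending}. In each time step a schedule commits a set of pending transactions, no two of which conflict. The other pending transactions may wait or abort and retry, so our lower bounds cover greedy and non-greedy managers alike. The \emph{makespan} is the number of steps until all transactions have committed, and $\OPT(W)\ge N$ is its minimum.

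A manager knows $M$, $N$, and any promised upper bound $C$ on the congestion. It may use randomness, unlimited memory, and unlimited computation. We distinguish managers by what else they see.
\begin{itemize}
\item A \emph{graph manager} sees at each step the conflict graph of the pending transactions.
\item A \emph{manager with look-ahead $H$} sees the read and write sets of every $T_{ix}$ with $x\le x_i+H$, where $x_i$ is the number of transactions that $P_i$ has committed.
\end{itemize}
A graph manager is a special case of a manager with look-ahead $0$.

\begin{definition}[Competitive Ratio]
The competitive ratio of a manager $A$ on a class of windows is the supremum of $\E[\mathrm{makespan}(A,W)]/\OPT(W)$ over the class. We write $\rho_H(M,N)$ for the infimum of this ratio over managers with look-ahead $H$, on the class of all $M\times N$ windows.
\end{definition}

A global lock commits one transaction per step, so $\rho_H(M,N)\le M$. Optimal coloring gives $\rho_0(M,1)=1$.

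\section{Lower Bound for Long Windows}\label{sec:long}

We construct a random window in which each transaction has a list of time slots, and two transactions may run together exactly when their lists intersect. Fix integers $M\ge2$ and $H\ge0$, and let $0<\epsilon\le1/2$. Put
\[
\lambda=\lceil\ln(4M/\epsilon^2)\rceil,\quad
B=2^{16}\lambda\lceil1/\epsilon\rceil,\quad
\Delta=2B\lambda,\quad L=4B\Delta,\quad Q=8BL,\quad m=B^2/16 .
\]
The \emph{levels} are $0,\dots,Q-1$. For $0\le\ell\le Q$ let
\[
g_\ell=(H+1)B^\ell,\qquad D_\ell=4g_\ell,\qquad h_\ell=Bg_\ell/32 .
\]
All of these are integers, and they satisfy
\begin{equation}\label{eq:par}
\frac{2\Delta^2}{L}=\frac{\Delta}{2B}=\lambda,\qquad
\frac{LD_\ell}{mh_\ell}=\frac{2^{14}\lambda}{B}\le\frac{\epsilon}{4},\qquad
\sum_{k<\ell}D_k\le\frac{g_\ell}{2},\qquad H<g_\ell\le h_\ell .
\end{equation}
We assume throughout this section that $N\ge4g_Q/\epsilon$.

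\paragraph{Levels of a thread:}
Fix sets of levels $A_1,\dots,A_M$ with $|A_i|=L$ and $|A_i\cap A_j|\le\Delta$ for $i\ne j$. To see that they exist, split the levels into $L$ groups of size $8B$, and let each thread pick one level from each group at random. The size of each intersection is binomial with mean $\Delta/2$. By the Chernoff bound it exceeds $\Delta$ with probability at most $e^{-\Delta/6}<M^{-2}$, and a union bound over the pairs applies.

\paragraph{Random bits:}
Cut the indices $0,1,2,\dots$ into consecutive \emph{$\ell$-chunks} of length $h_\ell$, and group these into consecutive \emph{$\ell$-periods} of $m$ chunks. For $k\le\ell$, every $k$-chunk lies inside one $\ell$-chunk. For each thread $P_i$, each $\ell\in A_i$, and each $\ell$-chunk in a period that meets $[0,N)$, draw an independent fair bit. Let $\xi_{i\ell}(x)$ be the bit of the $\ell$-chunk containing $x$, and let $\xi_i(x)=(\xi_{i\ell}(x))_{\ell\in A_i}$.

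\paragraph{Lists and conflicts:}
The \emph{base slot} of $T_{ix}$ is
\[
\nu_i(x)=x+\sum_{\ell\in A_i}D_\ell\Big\lfloor\frac{x}{mh_\ell}\Big\rfloor\ \le\ (1+\epsilon/4)\,x .
\]
A vector $b\in\{0,1\}^{A_i}$ is \emph{good} for $T_{ix}$ if it agrees with $\xi_i(x)$ in at least $L/2+3\Delta$ coordinates. The \emph{list} of $T_{ix}$ is
\[
\Big\{\nu_i(x)+\sum_{\ell\in A_i}b_\ell D_\ell\ :\ b\text{ is good for }T_{ix}\Big\}.
\]
Two transactions conflict if and only if they belong to different threads and have disjoint lists.

These conflicts can be realized without revealing anything about later transactions. Every triple $(i,x,z)$ with $z\in\{0,1\}^{A_i}$ determines a list, by taking $\xi_i(x)=z$. Create one object for each unordered pair of triples with different threads and disjoint lists. Transaction $T_{ix}$ writes the objects whose pair contains $(i,x,\xi_i(x))$. Its access set then depends only on $i$, $x$, and $\xi_i(x)$.

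\medskip
The idea of the construction is the following. An offline scheduler sets $b_\ell$ once per period, to the majority of the bits in that period. This gives an advantage of about $1/B$ at each level, and over $L$ levels the advantages add up to a good vector. An online manager that fixes $b_\ell$ before it sees a chunk has no advantage. It can change $b_\ell$ after seeing the bit, but then it has to shift one thread against another by about $D_\ell$. This wastes a fraction of order $1/B$ of the chunk. It must do so at $\Delta$ levels, and these losses multiply to a factor $e^{-\lambda}$.

\subsection{Analysis of the Optimal Schedule}

We use the following standard bound.

\begin{lemma}[Hoeffding bound]\label{lem:hoeffding}
Let $X_1,\dots,X_n$ be $0/1$ random variables with sum $X$, and let $t\ge0$. If $\Prob(X_k=1\mid X_1,\dots,X_{k-1})\le q$ for all $k$, then $\Prob(X\ge qn+t)\le e^{-2t^2/n}$. If these conditional probabilities are all at least $q$, then $\Prob(X\le qn-t)\le e^{-2t^2/n}$.
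\end{lemma}

\begin{lemma}\label{lem:opt}
With probability at least $1/2$, $\OPT(W)\le(1+\epsilon)N$.
\end{lemma}

\begin{proof}
For $\ell\in A_i$, let $b^*_{i\ell}(x)$ be the majority of the $m$ level-$\ell$ bits of $P_i$ in the $\ell$-period containing $x$, with ties resolved to $0$. Call $T_{ix}$ \emph{stray} if the vector $b_i^*(x)$ is not good for it.

Let $Y$ be a sum of $m$ independent fair signs. We have $\E[Y^2]=m$ and $\E[Y^4]\le3m^2$, so H\"older's inequality gives $\E|Y|\ge\E[Y^2]^{3/2}/\E[Y^4]^{1/2}\ge\sqrt m/2$. By symmetry among the chunks of a period,
\[
\Prob\big(b^*_{i\ell}(x)=\xi_{i\ell}(x)\big)=\frac12+\frac{\E|Y|}{2m}\ge\frac12+\frac1B .
\]
These events are independent for different $\ell$, and $L/B=4\Delta$. By Lemma \ref{lem:hoeffding} and (\ref{eq:par}), $T_{ix}$ is stray with probability at most $e^{-\lambda}$. The expected number of stray transactions is at most $MNe^{-\lambda}\le\epsilon^2N/4$. By Markov's inequality, with probability at least $1/2$ there are at most $\epsilon N/2$ of them.

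Assign $T_{ix}$ to the slot
\[
\tau_i(x)=x+\sum_{\ell\in A_i}D_\ell\Big(\Big\lfloor\frac{x}{mh_\ell}\Big\rfloor+b^*_{i\ell}(x)\Big).
\]
Each term in parentheses is nondecreasing in $x$, because $b^*_{i\ell}$ changes only when the floor increases. Thus $\tau_i$ is strictly increasing. The number of slots used is at most $(1+\epsilon/4)N+g_Q/2\le(1+\epsilon/2)N$.

Process the slots in order. The non-stray transactions assigned to a slot all have that slot in their lists, so they can commit in one step. Give each stray transaction of the slot an additional step of its own. With at most $\epsilon N/2$ stray transactions, the schedule has length at most $(1+\epsilon)N$.
\end{proof}

The stray transactions are essential. If every transaction could be placed in a slot from its own list, a manager could find such a placement online by always taking the earliest possible slot.

\subsection{Analysis of an Online Manager}

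Fix a deterministic manager with look-ahead $H$ and two different threads $P_i$ and $P_j$. A \emph{hit} is a pair $(x,y)$ such that $T_{ix}$ and $T_{jy}$ commit in the same step. We order the hits by time, so both coordinates strictly increase. The \emph{position} and the \emph{offset} of a hit are
\[
w=\nu_j(y)+\nu_i(x),\qquad d=\nu_j(y)-\nu_i(x).
\]
From one hit to the next the position strictly increases, and its increase is at least the absolute change in the offset.

The two lists at a hit intersect. So there are vectors $b$ and $b'$, good for $T_{ix}$ and $T_{jy}$ respectively, such that
\[
d=\sum_{\ell=0}^{Q-1}\eta_\ell D_\ell,\qquad \eta_\ell=b_\ell-b'_\ell\in\{-1,0,1\},
\]
where missing coordinates are zero. We call the $\eta_\ell$ the \emph{digits} of the hit. For two such expansions, with values $d$ and $d'$, we have
\begin{equation}\label{eq:digits}
|d-d'|\le g_\ell\ \text{ if they agree at all levels }k\ge\ell,\qquad
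|d-d'|\ge3g_\ell\ \text{ otherwise.}
\end{equation}
The first bound follows from (\ref{eq:par}). For the second, if $k\ge\ell$ is the highest level of disagreement, then $|d-d'|\ge D_k-g_k=3g_k$. In particular, the digits are determined by $(x,y)$. Since $\eta_\ell=b_\ell$ on $A_i\setminus A_j$, every hit satisfies
\begin{equation}\label{eq:agree}
\big|\{\ell\in A_i:\eta_\ell=\xi_{i\ell}(x)\}\big|\ge L/2+2\Delta .
\end{equation}

We compare each digit with the value it had before the corresponding bit could be seen. For $0\le x<N$, let $f_\ell(x)$ be the first index of the $\ell$-chunk containing $x$. Let $\beta_\ell(x)$ be the level-$\ell$ digit of the last hit whose first coordinate is less than $f_\ell(x)-H$, or $0$ if there is no such hit. Call $x$ \emph{lucky} if $\beta_\ell(x)=\xi_{i\ell}(x)$ for at least $L/2+\Delta$ levels $\ell\in A_i$. This is defined whether or not $x$ occurs in a hit.

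\begin{lemma}\label{lem:lucky}
Each index $x$ is lucky with probability at most $e^{-\lambda}$.
\end{lemma}

\begin{proof}
The value $\beta_\ell(x)$ is determined by the initial steps in which the pending index of $P_i$ is less than $f_\ell(x)-H$. During these steps the manager sees no transaction of $P_i$ with index $f_\ell(x)$ or more. For $k\in A_i$ with $k\le\ell$, the bit $\xi_{ik}(x)$ affects the access sets of such transactions only, because the chunks are nested. Hence $\beta_\ell(x)$ does not depend on any of these bits.

Condition on all bits of the construction except the $L$ bits of $\xi_i(x)$, and expose those from the highest level down. When $\xi_{i\ell}(x)$ is exposed, $\beta_\ell(x)$ is already determined, so they are equal with probability at most $1/2$. Lemma \ref{lem:hoeffding} gives the bound $e^{-2\Delta^2/L}=e^{-\lambda}$.
\end{proof}

The hits with an index that is not lucky are handled by a deterministic argument. For a set $S$ of integers, call $w\in S$ \emph{$\ell$-exposed} if the interval $[w-g_{\ell+1}/2,\,w]$ contains $2g_\ell$ consecutive integers outside $S$. These integers may be negative.

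\begin{lemma}\label{lem:gap}
Let $S$ be the set of positions of the hits. If a hit $(x,y)$ has $\eta_\ell\ne\beta_\ell(x)$, then its position $w$ is $\ell$-exposed.
\end{lemma}

\begin{proof}
Starting at $(x,y)$, go back through the hits for as long as successive positions differ by at most $2g_\ell$. Call the hits visited the \emph{run}. Let $(x',y')$ be the earliest of them, with position $w'$ and offset $d'$. The $2g_\ell$ integers just before $w'$ are outside $S$. We show that they are close to $w$.

Successive offsets in the run differ by at most $2g_\ell$. By (\ref{eq:digits}), all hits of the run have the same digits at levels $k\ge\ell$, and hence $|d-d'|\le g_\ell$. If $x'<f_\ell(x)-H$, then the hit that defines $\beta_\ell(x)$ would belong to the run, giving $\beta_\ell(x)=\eta_\ell$. Therefore $x'\ge f_\ell(x)-H$, and $x-x'\le h_\ell+H\le2h_\ell$.

Now consider the floors in the definition of $\nu_i$. A floor of level $k\ge\ell$ is constant along the run, since otherwise two successive positions would differ by at least $D_k>2g_\ell$. A floor of level $k<\ell$ grows by at most $(x-x')/(mh_k)+1$. By (\ref{eq:par}),
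\[
\nu_i(x)-\nu_i(x')\le(1+\epsilon/4)(x-x')+g_\ell/2\le4h_\ell+g_\ell/2 .
\]
It follows that
\[
w-w'=2\big(\nu_i(x)-\nu_i(x')\big)+(d-d')\le8h_\ell+2g_\ell .
\]
Thus $w-(w'-2g_\ell)\le12h_\ell<g_{\ell+1}/2$, as required.
\end{proof}

\begin{lemma}\label{lem:porous}
Let $S\subseteq[0,U)$ be any set of integers, and let $k(w)$ be the number of levels $\ell$ at which $w\in S$ is $\ell$-exposed. Then
\[
\sum_{w\in S}e^{k(w)/(2B)}\le U+2g_Q .
\]
\end{lemma}

\begin{proof}
Choose $\sigma$ uniformly from $\{0,\dots,g_Q-1\}$. For $0\le\ell\le Q$, the \emph{$\ell$-cells} are the intervals $[\sigma+ag_\ell,\sigma+(a+1)g_\ell)$ with $a\in\mathbb Z$. For $\ell\ge1$, an $\ell$-cell consists of $B$ cells of level $\ell-1$, and we call it \emph{deficient} if one of them contains no point of $S$. Let $n_\ell(w)$ be the number of deficient cells of level at most $\ell$ that contain $w$.

We claim that every $\ell$-cell $I$ satisfies $\sum_{w\in S\cap I}e^{n_\ell(w)/B}\le g_\ell$. This is clear for $\ell=0$. For $\ell\ge1$, induction bounds the sum by $Bg_{\ell-1}$ if $I$ is not deficient, and by $e^{1/B}(B-1)g_{\ell-1}\le Bg_{\ell-1}$ if it is. This proves the claim. Summing over the $Q$-cells that meet $[0,U)$ gives, for every $\sigma$,
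\[
\sum_{w\in S}e^{n_Q(w)/B}\le U+2g_Q .
\]

Suppose that $w$ is $\ell$-exposed. With probability $1/2$ it lies in the right half of its $(\ell+1)$-cell. That cell then contains $2g_\ell$ consecutive integers outside $S$. These include a whole $\ell$-cell, so the $(\ell+1)$-cell is deficient. Hence $\E[n_Q(w)]\ge k(w)/2$, and Jensen's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:hits}
The expected number of hits of $P_i$ and $P_j$ is at most $4Ne^{-\lambda}$.
\end{lemma}

\begin{proof}
Each index $x$ occurs in at most one hit. By Lemma \ref{lem:lucky}, the expected number of hits with $x$ lucky is at most $Ne^{-\lambda}$. By (\ref{eq:agree}), every other hit has $\eta_\ell\ne\beta_\ell(x)$ at $\Delta$ or more levels. By Lemma \ref{lem:gap}, its position has $k(w)\ge\Delta$. The positions are distinct and lie in $[0,5N/2)$, and $2g_Q\le N/2$. By Lemma \ref{lem:porous}, there are at most $3Ne^{-\Delta/(2B)}=3Ne^{-\lambda}$ such hits.
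\end{proof}

\begin{theorem}[makespan on long windows]\label{thm:main}
There is an absolute constant $c$ such that the following holds. Let $M\ge2$, $H\ge0$, $0<\epsilon\le1/2$, and
\[
N\ge(H+1)\exp\big(c\,\epsilon^{-3}\ln^5(M/\epsilon)\big).
\]
For every randomized manager $A$ with look-ahead $H$ there is an $M\times N$ window $W$, of congestion at most $(M-1)N$, with
\[
\OPT(W)\le(1+\epsilon)N\qquad\text{and}\qquad\E[\mathrm{makespan}(A,W)]\ge(1-\epsilon)MN .
\]
\end{theorem}

\begin{proof}
We have $Q=64B^3\lambda=O(\epsilon^{-3}\lambda^4)$, and both $\lambda$ and $\ln B$ are $O(\ln(M/\epsilon))$. For a suitable $c$, the hypothesis therefore implies $N\ge4(H+1)B^Q/\epsilon=4g_Q/\epsilon$. Draw $W$ as above. It has no conflicts within a thread, so its congestion is at most $(M-1)N$.

Let $Z$ be the number of hits summed over all unordered pairs of threads. A step that commits $k$ transactions contributes $\binom k2\ge k-1$ to $Z$. Hence the makespan is at least $MN-Z$. Lemma \ref{lem:hits} applies to every outcome of the manager's coins, so
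\[
\E[Z]\le\binom M2\,4Ne^{-\lambda}\le\epsilon^2MN/2 .
\]
The event $\OPT(W)\le(1+\epsilon)N$ depends only on $W$, and by Lemma \ref{lem:opt} it has probability at least $1/2$. Conditioned on this event, $Z$ has expectation at most $\epsilon^2MN$. Some fixed window in the event therefore has $\E[Z]\le\epsilon MN$, where the expectation is now over the manager's coins alone.
\end{proof}

\begin{corollary}[competitive ratio on long windows]\label{cor:limit}
Under the hypotheses of Theorem \ref{thm:main}, $(1-2\epsilon)M\le\rho_H(M,N)\le M$. In particular, for fixed $M$ and $H=o(N)$, we have $\rho_H(M,N)\to M$ as $N\to\infty$.
\end{corollary}

\begin{corollary}[dependence on the density]\label{cor:density}
There is a constant $c'$ such that, for integers $1\le r<M$ and $N\ge\exp(c'\ln^5(r+1))$, every manager with look-ahead $0$ has competitive ratio $\Omega(r)$ on $M\times N$ windows of congestion at most $C=rN$. If also $r\ge\log(MN)$, the optimal ratio is $\Theta(r)$ and {\sf Offline-Greedy} attains it.
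\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} with $\epsilon=1/2$ to $r+1$ threads, and give the other threads no conflicts. For the upper bound, {\sf Offline-Greedy} has makespan $O(C+N\log(MN))$ with probability at least $1-1/(MN)$ \cite{SEB10}. It never takes more than $MN$ steps, so the same bound holds in expectation.
\end{proof}

\section{Lower Bound for Windows of Polynomial Length}\label{sec:short}

A graph manager cannot compare two transactions unless they are pending at the same time. This allows a much shorter construction.

Each thread $P_i$ receives an independent uniform shift $R_i\in\{0,\dots,2N-1\}$. The \emph{class} of $T_{ix}$ is $x+R_i$. Each transaction also receives one of two colors, independently and uniformly. Two transactions in the same class conflict exactly when their colors differ. For two transactions in different classes and different threads, an independent fair coin decides whether they conflict. There are no conflicts within a thread.

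There are fewer than $3N$ classes. Processing them in order, one color at a time, shows that $\OPT(W)\le6N$ for every outcome.

\subsection{Analysis of a Graph Manager}

We compare this window with a \emph{null} window, in which independent fair coins decide all conflicts between different threads. The shifts are drawn for the null window too, but have no effect on it.

\begin{lemma}\label{lem:couple}
If $N\ge M^3$, the executions of a deterministic graph manager on the two windows can be coupled so that they coincide with probability at least $7/8$.
\end{lemma}

\begin{proof}
Let transactions enter the pending set one at a time. Initially they enter in thread order. After each step we first remove the committed transactions and then insert their successors in thread order. When a transaction enters, reveal its conflicts with those already pending. This includes everything the manager sees. A \emph{collision} occurs if the entering transaction finds two or more pending transactions in its own class.

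Condition on the shifts. In the null window, the bits revealed at an entry are fair and independent of each other and of the past. The same holds in the constructed window at any entry without a collision. Indeed, at most one of these bits is then decided by colors, and the color of the entering transaction has not affected anything revealed earlier. So we can couple the executions to agree until the first collision.

In the null window the execution is independent of the shifts. There are at most $MN$ entries, each with at most $M^2/2$ pairs of pending transactions. A given pair shares the class of the entering transaction with probability at most $(2N)^{-2}$. A collision therefore occurs with probability at most $M^3/(8N)\le1/8$.
\end{proof}

\begin{theorem}[competitive ratio of graph managers]\label{thm:short}
For $M\ge2$ and $N\ge M^3$, every randomized graph manager has competitive ratio $\Omega(M/\log N)$, even on $M\times N$ windows with $\OPT(W)\le6N$ and congestion at most $(M-1)N$.
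\end{theorem}

\begin{proof}
Let $K=\lceil2\log_2(MN)\rceil+3$. The probability that the null window has $K$ pairwise non-conflicting transactions from distinct threads is at most $(MN)^K2^{-K(K-1)/2}\le2^{-K}\le1/8$. If it has none, every schedule for it takes at least $MN/K$ steps. By Lemma \ref{lem:couple}, a deterministic manager thus takes at least $MN/K$ steps on the constructed window with probability at least $3/4$. Averaging over the coins of a randomized manager gives a fixed window with expected makespan at least $3MN/(4K)$. The ratio on this window is at least $M/(8K)$.
\end{proof}

Applying the theorem to $r+1$ of the threads gives the following.

\begin{corollary}
For integers $r$ with $2\le r+1\le\min(M,N^{1/3})$, every graph manager has competitive ratio $\Omega(1+r/\log N)$ on windows of congestion at most $rN$. In this range {\sf Offline-Greedy} is within a factor $O(\log(MN))$ of the best graph manager.
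\end{corollary}

\section{Alignment Algorithm}\label{sec:align}

We now show that a manager with look-ahead $0$ can do slightly better than the lock. Algorithm {\sf Align} groups the threads in pairs and runs one pair after another. If $M$ is odd, the last thread runs alone. It remains to describe how a pair $P_1,P_2$ is run.

Assume $N\ge32$ and let $p=4\lceil\log_2N\rceil\le N$. Define the integers
\[
t_0=p,\quad d_0=0,\qquad d_\ell=t_{\ell-1}/p,\quad t_\ell=p^3(t_{\ell-1}+d_\ell)\quad(\ell\ge1).
\]
The \emph{state} is the pair of numbers of transactions that the two threads have committed. A step is \emph{joint} if both threads commit and \emph{solo} if only one does. An \emph{$\ell$-square} with corner $(a,b)$ is the set $X=[a,a+t_\ell)\times[b,b+t_\ell)$ of index pairs, and $[a,a+t_\ell)$ is its interval of \emph{rows}.

The following routine takes the state from $(a,b)$ to $(a+t_\ell,b+t_\ell)$. We write $\gamma(X)$ for its expected number of joint steps, which depends only on the conflicts within $X$.
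\begin{itemize}
\item If $\ell=0$, follow the diagonal of $X$. Commit each pair in one joint step if possible, and in two solo steps otherwise.
\item If $\ell\ge1$, cover the diagonal of $X$ by $p^3$ consecutive square \emph{frames} of side $t_{\ell-1}+d_\ell$. Let frame $k$ have corner $(a_k,b_k)$. For each integer $z$ with $|z|\le d_\ell$, let $X_{k,z}$ be the $(\ell-1)$-square with corner $(a_k+\max(-z,0),\,b_k+\max(z,0))$. It lies inside the frame. For each frame $k$ in turn:
\begin{enumerate}
\item Choose $z$ by the exponential weights rule, where choice $z$ has earned $\gamma(X_{k',z})$ in each earlier frame $k'$.
\item Move by solo steps to the corner of $X_{k,z}$, run the routine on it with fresh coins, and move by solo steps to the far corner of the frame.
\item All transactions of the frame have now been seen. Compute $\gamma(X_{k,z})$ for every $z$.
\end{enumerate}
\end{itemize}
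{\sf Align} takes the largest $\ell$ with $t_\ell\le N$, runs the routine on the $\ell$-square with corner $(0,0)$, and finishes the pair by solo steps.

\subsection{Analysis of Alignment Algorithm}

\begin{lemma}[exponential weights {\cite[Theorem 2.2]{CL06}}]\label{lem:hedge}
Suppose that $n$ choices have rewards in $[0,t]$ in each of $K$ rounds, fixed in advance and all revealed after the round. With a suitable learning rate, the exponential weights rule has expected total reward at least that of the best single choice minus $t\sqrt{(K/2)\ln n}$.
\end{lemma}

In our routine $K=p^3$, $t=t_{\ell-1}$, and $n=2d_\ell+1\le N$. The loss is therefore at most $p^2t_{\ell-1}\le t_\ell/p$.

Fix an optimal schedule for the pair; it has no idle steps. Define $\delta(x)$ so that its state just before $T_{1x}$ commits is $(x,x+\delta(x))$. For an interval $I$ of rows, let $V(I)$ be its number of solo steps from the commit of the first row through the commit of the last row. Then $|\delta(x)-\delta(x')|\le V(I)$ for $x,x'\in I$. Also, the values of $V$ on disjoint subintervals of $I$ sum to at most $V(I)$. Put $\Gamma=4p^7$.

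\begin{lemma}\label{lem:square}
Let $X\subseteq[0,N)^2$ be an $\ell$-square with corner $(a,b)$ and rows $I$. If $|\delta(a)-(b-a)|\le d_\ell$, then
\[
\gamma(X)\ge(1-2\ell/p)\,t_\ell-\Gamma V(I).
\]
\end{lemma}

\begin{proof}
We use induction on $\ell$. Let $\ell=0$. If $V(I)\ge1$, the right side is negative. If $V(I)=0$, the optimal schedule commits the whole diagonal of $X$ in joint steps, so $\gamma(X)=t_0$.

Let $\ell\ge1$. We have $t_1=p^3(p+1)\le\Gamma$, and $t_\ell\le4p^6t_{\ell-2}=\Gamma d_{\ell-1}$ for $\ell\ge2$. So if $V(I)>d_{\ell-1}$, the right side is not positive. Otherwise take $z=\delta(a)-(b-a)$. The corner $(a',b')$ of each $X_{k,z}$ has $b'-a'=\delta(a)$, and $|\delta(a')-\delta(a)|\le V(I)\le d_{\ell-1}$. The induction hypothesis thus applies to all $p^3$ of these squares, and their rows are disjoint. By Lemma \ref{lem:hedge},
\[
\gamma(X)\ge\Big(1-\frac{2(\ell-1)}p\Big)p^3t_{\ell-1}-\Gamma V(I)-\frac{t_\ell}p .
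\]
The claim follows because $(1-1/p)\,t_\ell\le p^3t_{\ell-1}\le t_\ell$.
\end{proof}

\begin{theorem}[competitive ratio of {\sf Align}]\label{thm:align}
For $M\ge2$ and $N\ge32$, Algorithm {\sf Align} has competitive ratio at most $M-\lfloor M/2\rfloor/(64p^{10})$, where $p=4\lceil\log_2N\rceil$.
\end{theorem}

\begin{proof}
Consider one pair, with optimal makespan $N^*$. Its optimal schedule has $V^*=2(N^*-N)$ solo steps. The level used by {\sf Align} satisfies $\ell\le\log_2N\le p/4$ and $t_\ell>N/(2p^3)$.

Suppose that $V^*\le t_\ell/(4\Gamma)$. Then $|\delta(0)|\le V^*\le d_\ell$. For $\ell\ge1$ the last inequality follows from $t_\ell=p^3(p+1)d_\ell$, and for $\ell=0$ the integer $V^*$ is less than $1$. By Lemma \ref{lem:square}, the expected number of joint steps is at least $t_\ell/4\ge N/(8p^3)$. The expected time for the pair is thus at most $(2-1/(8p^3))N$.

Otherwise $N^*>N+t_\ell/(8\Gamma)>(1+\theta)N$, where $\theta=1/(64p^{10})$. The pair takes at most $2N\le(2-\theta)N^*$ steps.

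In both cases the expected time is at most $(2-\theta)N^*\le(2-\theta)\OPT(W)$. An unpaired thread takes $N\le\OPT(W)$ steps. Summing these bounds proves the theorem.
\end{proof}

\begin{corollary}[rate of convergence]
For sufficiently large $N$ and $2\le M\le\exp((\ln N)^{1/10})$,
\[
M\big(1-O(\log^{-1/7}N)\big)\ \le\ \rho_0(M,N)\ \le\ M\big(1-\Omega(\log^{-10}N)\big).
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{thm:align}. For the lower bound, apply Corollary \ref{cor:limit} with $\epsilon=(\ln N)^{-1/7}$. Its hypothesis holds for large $N$, because $\epsilon^{-3}\ln^5(M/\epsilon)=O((\ln N)^{13/14})$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For unit-time transactions with arbitrary conflicts, and managers with unlimited computation, the optimal randomized competitive ratio is $1$ for a single column and tends to $M$ as the window grows. Randomizing during the execution and resizing windows on the fly, as proposed in \cite{SEB10}, both produce online managers, so neither can change this limit. Better guarantees for long windows need an assumption on the workload, such as the bounded density used in that paper.

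Several questions remain. The windows in Theorem \ref{thm:main} have length quasi-polynomial in $M$, and Theorem \ref{thm:short} covers only graph managers. We do not know whether a manager that remembers access sets can achieve ratio $M^{1-\Omega(1)}$ on all windows of polynomial length. Our transactions access many objects, so the optimal ratio as a function of the number of objects is not determined here. Finally, the exponent in the rate of convergence to $M$ is open, even for two threads.

\small
\begin{thebibliography}{99}

\bibitem{ADPZ26}
K.~Agrawal, O.~Druzgal, M.~Prabhu, and J.~Zhao.
Non-clairvoyant scheduling is hard even for trees.
arXiv:2610.11006, 2026.

\bibitem{AEST06}
H.~Attiya, L.~Epstein, H.~Shachnai, and T.~Tamir.
Transactional contention management as a non-clairvoyant scheduling problem.
In {\em PODC}, 2006.

\bibitem{BBBT97}
Y.~Bartal, A.~Blum, C.~Burch, and A.~Tomkins.
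A polylog($n$)-competitive algorithm for metrical task systems.
In {\em STOC}, 1997.

\bibitem{BBM06}
Y.~Bartal, B.~Bollob\'as, and M.~Mendel.
Ramsey-type theorems for metric spaces with applications to online problems.
{\em Journal of Computer and System Sciences}, 72, 2006.

\bibitem{BCR23}
S.~Bubeck, C.~Coester, and Y.~Rabani.
The randomized $k$-server conjecture is false!
In {\em STOC}, 2023.

\bibitem{CL06}
N.~Cesa-Bianchi and G.~Lugosi.
{\em Prediction, Learning, and Games}.
Cambridge University Press, 2006.

\bibitem{DGSS09}
A.~Dragojevi\'c, R.~Guerraoui, A.~V.~Singh, and V.~Singh.
Preventing versus curing: avoiding conflicts in transactional memories.
In {\em PODC}, 2009.

\bibitem{GHP05}
R.~Guerraoui, M.~Herlihy, and B.~Pochon.
Toward a theory of transactional contention managers.
In {\em PODC}, 2005.

\bibitem{KRR94}
H.~Karloff, Y.~Rabani, and Y.~Ravid.
Lower bounds for randomized $k$-server and motion-planning algorithms.
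{\em SIAM Journal on Computing}, 23, 1994.

\bibitem{KR97}
P.~Koskela and S.~Rohde.
Hausdorff dimension and mean porosity.
{\em Mathematische Annalen}, 309, 1997.

\bibitem{NW94}
N.~Nisan and A.~Wigderson.
Hardness vs randomness.
{\em Journal of Computer and System Sciences}, 49, 1994.

\bibitem{SW09}
J.~Schneider and R.~Wattenhofer.
Bounds on contention management algorithms.
In {\em ISAAC}, 2009.

\bibitem{SB10}
G.~Sharma and C.~Busch.
A competitive analysis for balanced transactional memory workloads.
arXiv:1009.0056, 2010.

\bibitem{SB12}
G.~Sharma and C.~Busch.
Window-based greedy contention management for transactional memory: theory and practice.
{\em Distributed Computing}, 25, 2012.

\bibitem{SEB10}
G.~Sharma, B.~Estrade, and C.~Busch.
Window-based greedy contention management for transactional memory.
arXiv:1002.4182, 2010.

\end{thebibliography}
\end{document}
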